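# Truthful V2G Auctions with Private Soft Deadlines: The Asymptotically Optimal Competitive Ratio for Savings from Short Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge operator in a demand response program buys energy from Electric Vehicles (EVs) that arrive online. Each EV privately knows its price, its deadline, and an arbitrary nondecreasing penalty for finishing late. We determine how much of the best possible cost saving a truthful auction can secure. Let $T$ be the horizon, let $\theta$ be a known bound on the ratio between positive session savings, and let $M=\min\{T,\theta\}$. Suppose that arrivals are observed, energy has a uniform value to the operator, and sessions last at most $(\ln M)^{o(1)}$ slots. Then, for any number of ports, the optimal competitive ratio is $(1+o(1))\ln M/\ln\ln M$ as $M\to\infty$. A polynomial-time, universally truthful mechanism attains it. The lower bound covers every mechanism that is truthful in expectation, even one that postpones scheduling and payments. It holds already for single-slot sessions, where a greedy algorithm is 2-competitive if incentives are ignored.

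**Index Terms**—Demand response, V2G, soft deadlines, online mechanism design, competitive ratio, lower bound.

## 1 Introduction

Vehicle-to-Grid (V2G) discharging lets an edge computing system meet part of a demand response goal with energy from parked EVs. Wang, Jiao, Zhu, and Zhang [1] proposed an online auction for this purpose in which each bid carries a *soft deadline*: the EV may be kept longer, at a penalty that it declares. Their central subproblem is to choose discharging schedules that maximize the *saving*, namely the value of the energy minus the EVs' costs. They state a ratio $\ln(U/L)$ for it, where $U/L$ grows linearly with the horizon $T$.

Is a loss of this size necessary? Their auction, like those in [2], [3], [4], settles each bid before seeing the next. If savings range over a factor $\theta$, the online knapsack bound [5] forces any such algorithm to have ratio at least $1+\ln\theta$. But a parked EV need not be answered at once. With honest bids and single-slot sessions, serving the best waiting EVs in each slot is 2-competitive. The same ratio is attainable truthfully when deadlines are hard and cannot be overstated [6]. The logarithm could therefore be merely the cost of answering too early.

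Settling this question raises two challenges. First, a lower bound must cover mechanisms that promise nothing on arrival, use lotteries, and compute payments after seeing all bids. Second, an improved mechanism cannot simply guess one of the logarithmically many scales of price or waiting time.

Existing results leave a wide gap. With one port and freely misreported hard deadlines, deterministic truthful mechanisms have ratio at least $T$ [7]. For randomized mechanisms, Cole, Dobzinski, and Fleischer [8] give an upper bound of $O(\log T)$ and a lower bound of 2. We know of no earlier superconstant lower bound for randomized mechanisms that may defer the scheduling of single-slot sessions, even with soft deadlines.

We close the gap for soft deadlines, including the leading constant. Put $M=\min\{T,\theta\}$ and assume that arrivals are observed.

- For sessions of at most $w=(\ln M)^{o(1)}$ slots, we give a universally truthful mechanism with ratio $(1+o(1))\ln M/\ln\ln M$. The ratio remains $O(\ln M/\ln\ln M)$ for $w\le(\ln M)^{1-\gamma}$ with fixed $\gamma>0$ (Theorems 1–3).
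- Every mechanism that is truthful in expectation has ratio at least $(1-o(1))\ln M/\ln\ln M$, even for $w=1$ and any number of ports (Theorem 4).

Thus private penalty functions alone raise the optimal ratio from at most 2 to nearly logarithmic. The reason is that truthfulness creates commitments even when the mechanism announces none.

## 2 System Model and Problem Formulation

### 2.1 System Modeling

**Facility:** There are slots $1,\dots,T$ and $H\ge1$ ports. Each port serves at most one EV per slot. Each unit of discharged energy is worth $q>0$ to the operator.

**Bids:** EV $i\in\{1,\dots,I\}$ arrives at the start of slot $a_i$. It can discharge at rate $s_i$ in at most $w_i\le w$ slots. These quantities are observed, and EVs are indexed in order of arrival. The price $b_i$, the deadline $d_i$, and the nondecreasing penalty $g_i$, with $g_i(0)=0$, are private.

A nonempty schedule $S\subseteq[a_i,T]$ with $|S|\le w_i$ costs the EV $b_i+g_i((\max S-d_i)^+)$. Its *saving* is $qs_i|S|$ minus this cost. A rejected EV has cost and saving zero. An EV's utility is its payment minus its cost.

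**Saving Curves:** Let $u_i(t)$ be the largest saving of a schedule of consecutive slots starting at $t$, or zero if none is positive. The curve $u_i$ is nonincreasing on $[a_i,T]$. After scaling, we assume $u_i(t)\in\{0\}\cup[1,\theta]$, and we call such nonincreasing curves *admissible*. The case $\theta=\infty$ imposes no restriction on savings. The mechanism knows $T,H,q,w$ and the range $[1,\theta]$.

**Mechanisms:** A mechanism is *online* if, for fixed random bits, its discharging decisions through slot $t$ depend only on bids that arrived by $t$. Payments may depend on all bids.

It is *truthful in expectation* if, for every fixed list of other bids, past and future, honest bidding maximizes an EV's expected utility. It is *universally truthful* if honest bidding is optimal for every choice of the random bits.

### 2.2 Problem Formulation and Algorithmic Goal

**Saving Maximization:** We choose at most one schedule per EV, with at most $H$ EVs in each slot, to maximize the total saving. This is problem $P_3$ of [1]. All our ratios concern this objective, not the total social cost of the edge system.

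Let $OPT$ be the offline optimum and $ALG$ the mechanism's saving. The mechanism is $\alpha$-competitive if $\mathbb E[ALG]\ge OPT/\alpha$ on every fixed instance.

**Benchmark:** Fix an optimum in which all selected EVs have positive saving. For a selected EV $i$, let $o_i$ be its first slot and let $z_i=u_i(o_i)$. Making a schedule earlier or consecutive cannot increase its penalty. Hence

$$OPT\le\sum_i z_i,\qquad u_i(t)\ge z_i>0\quad\text{for }t\in[a_i,o_i].\tag{1}$$

At most $H$ selected EVs share a value of $o_i$.

For $w=1$, consider the greedy algorithm that serves the $H$ best waiting EVs in each slot. Either it serves $i$ by slot $o_i$, or in that slot it serves $H$ EVs worth at least $z_i$ each. So it is 2-competitive. Our goal is the best ratio that a truthful mechanism can have.

## 3 Online Algorithms Design

### 3.1 Overview

Each EV receives at most one offer, at a random start time that its own bid cannot influence. We describe this lottery by *tickets*. A ticket has an owner, a slot, and a weight, which is its probability of being drawn. The weights of one EV sum to at most 1.

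Algorithm 1 turns tickets into an auction. Algorithms 2 and 3 issue the tickets when $T\le\theta$ and when $T>\theta$, respectively. Spreading the EVs over many scales leaves spare capacity at each scale, so one draw can serve about $\ln\ln M$ neighboring scales.

Fix $\gamma>0$, put $n=\ln M$, and assume $w\le n^{1-\gamma}$. Set

$$\varepsilon=\frac1{\ln n},\qquad \eta=\frac{\varepsilon}{w},\qquad \lambda=\frac{\varepsilon^5n}{w}.$$

We take $M$ large enough that $\varepsilon<1/2$, $\lambda>4$, and $(\ln\lambda)/n\le\eta$.

### 3.2 Online Auction

Rank all tickets of slot $t$, drawn or not, by their owners' reported values $u_i(t)$, highest first. Break ties by a fixed order. A ticket *qualifies* if the tickets ranked above it have total weight less than $\eta H$.

**Algorithm 1: Online Auction Mechanism**

1. When an EV arrives, issue its tickets. Draw at most one according to the weights, and draw a uniformly random port. All draws are independent.
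2. In slot $t$, consider each EV $i$ whose drawn ticket lies in $t$. Call $i$ *blocked* if another EV drew the same port and a ticket in $(t-w,t]$ that would qualify if all tickets of $i$ were deleted.
3. Accept $i$ if it is not blocked, its drawn ticket qualifies, and $u_i(t)>0$. Discharge it on its port from slot $t$, for a number $k$ of consecutive slots attaining $u_i(t)$.
4. Pay an accepted EV $qs_ik-\pi_i$, where $\pi_i$ is the infimum of the positive values of $u_i(t)$ at which its drawn ticket qualifies. Pay nothing to other EVs.

### 3.3 Issuing Tickets

**Algorithm 2: Tickets for $T\le\theta$**

1. Put $c=1/(\ln T+\ln\lambda)$, $\rho(1)=c\ln\lambda$, and $\rho(y)=c/y$ for $y\ge2$.
2. Give EV $i$ a ticket of weight $\rho(t-a_i+1)$ in every slot $t\in[a_i,T]$.

When the horizon is long, we learn the useful waiting times from a small sample of EVs.

**Algorithm 3: Tickets for $T>\theta$**

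Put $m=\lfloor\ln\theta/\ln\lambda\rfloor+1$. Keep a counter $C_{jt}$, initially zero, for each *lane* $j\in\{1,\dots,m\}$ and slot $t$. Process each arriving EV $i$ as follows.

1. For each $j$, let $t_{ij}$ be the first slot $t\ge a_i$ with $C_{jt}<H\lambda^j$. Put $f_{ij}=\min\{u_i(t_{ij}),\lambda^j\}$ if this slot exists and $u_i(t_{ij})\ge\lambda^{j-1}$. Otherwise put $f_{ij}=0$.
2. Independently with probability $\varepsilon$, declare $i$ a *sample*. A sample receives no tickets, and each $f_{ij}$ is added to $C_{j,t_{ij}}$.
3. If $i$ is not a sample, give it one ticket of weight $1/m$ in slot $t_{ij}$ for each lane $j$ where this slot exists.

In both algorithms, an EV's weights sum to at most 1, and every weight is at most $(\ln\lambda)/n\le\eta$.

## 4 Theoretical Analysis

### 4.1 Correctness and Polynomial-Time Complexity

**Theorem 1.** *Algorithm 1 is online, produces a feasible schedule, and runs in time polynomial in $I$ and $T$.*

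*Proof.* Decisions in slot $t$ use only tickets in slots up to $t$, whose owners have arrived.

Suppose that accepted EVs $i'$ and $i$ share a port and start at $t'\le t<t'+w$. The drawn ticket of $i'$ qualifies, so it still qualifies after the tickets of $i$ are deleted. Then $i$ is blocked, a contradiction. Thus sessions on a port do not overlap.

There are at most $IT$ tickets, and each EV requires $O(w)$ rankings. □

### 4.2 Truthfulness and Individual Rationality

**Theorem 2.** *Algorithm 1 is universally truthful, and an honest EV always has nonnegative utility.*

*Proof.* Fix the random bits and the other bids. A sample has utility zero whatever it reports.

The report of any other EV $i$ affects neither the slots nor the weights of any tickets. It also does not affect the draws, the threshold $\pi_i$, or whether $i$ is blocked. If $i$ draws no ticket or is blocked, its utility is zero.

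Otherwise, let $t$ be its drawn slot. Acceptance gives it the true saving of a session starting at $t$, minus $\pi_i$. So no report gives more than $(u_i(t)-\pi_i)^+$. Qualification is monotone in the reported value, so honest bidding gives exactly this amount. □

### 4.3 Competitive Ratio

We first relate the auction to the weighted value of the qualifying tickets (Lemma 1). We then compare that value with $OPT$ under each ticket rule (Lemmas 2 and 3).

The *value* of a ticket of EV $i$ in slot $t$ is $u_i(t)$. Let $\Phi$ be the sum of weight times value over all qualifying tickets. Let $Y_t$ be the highest value of a ticket in slot $t$ that does not qualify, or zero if there is none.

**Lemma 1.** *We have $\mathbb E[ALG]\ge(1-2\varepsilon)\mathbb E[\Phi]$ and $\eta H\sum_tY_t\le\Phi$.*

*Proof.* Condition on the tickets. The qualifying tickets of a slot have total weight at most $\eta H+\eta\le2\eta H$. This also holds after deleting the tickets of any EV.

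Given the draws of EV $i$, a union bound therefore shows that it is blocked with probability at most $w\cdot2\eta H/H=2\varepsilon$. This proves the first claim.

If $Y_t>0$, the qualifying tickets of slot $t$ have total weight at least $\eta H$, and each has value at least $Y_t$. This proves the second. □

**Lemma 2.** *With Algorithm 2,*

$$OPT\le\left(\frac{\ln T+\ln\lambda}{\ln(\lambda/2)}+\frac{2\lambda}{\eta}\right)\Phi.$$

*Proof.* For an EV selected by the optimum, put $\ell_i=o_i-a_i+1$. Let $k_i$ count the slots $t\in[a_i,o_i]$ with $Y_t\ge z_i$. Call the EV *crowded* if $k_i\ge\ell_i/\lambda$.

Fix $z>0$ and consider the intervals $[a_i,o_i]$ of crowded EVs with $z_i\ge z$. A minimal subfamily with the same union covers each slot at most twice. The union therefore has at most $2\lambda|\{t:Y_t\ge z\}|$ slots. Each slot equals $o_i$ for at most $H$ EVs. Integrating over $z$ and using Lemma 1 gives

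$$\sum_{i\text{ crowded}}z_i\le2\lambda H\sum_tY_t\le\frac{2\lambda}{\eta}\Phi.$$

Now let $i$ be uncrowded. All but at most $k_i$ of its tickets in $[a_i,o_i]$ qualify. Since $\rho$ decreases, their total weight is at least $\sum_{y=k_i+1}^{\ell_i}\rho(y)$. If $k_i=0$, this is at least $c\ln\lambda$. Otherwise it is at least

$$c\ln\frac{\ell_i+1}{k_i+1}\ge c\ln\frac{\lambda}{2}.$$

So $i$ contributes at least $z_ic\ln(\lambda/2)$ to $\Phi$. Adding the bounds for the two groups and using (1) proves the lemma. □

**Lemma 3.** *With Algorithm 3,*

$$OPT\le\frac{1+\varepsilon}{1-2\varepsilon}\left(m+\frac{6\lambda}{\varepsilon^2\eta}\right)\mathbb E[\Phi].$$

*Proof.* Let $F_{jt}=\sum_{i:t_{ij}=t}f_{ij}$ and $F=\sum_{j,t}F_{jt}$. Let $F^s$ be the part of $F$ due to samples. Each $f_{ij}$ is determined before the sampling coin of EV $i$ is tossed, so $\mathbb E[F^s]=\varepsilon\mathbb E[F]$.

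*Comparison with the optimum.* For a selected EV $i$, take $j$ with $\lambda^{j-1}\le z_i<\lambda^j$. If $t_{ij}\le o_i$, then $f_{ij}\ge z_i$. Otherwise $C_{j,o_i}\ge H\lambda^j$, and this counter pays for the at most $H$ such EVs with this lane and slot. Hence $OPT\le F+F^s$, and

$$OPT\le(1+\varepsilon)\mathbb E[F].\tag{2}$$

*Overflow.* Put $A=3/\varepsilon^2$ and fix $j,t$. Stop when the running sum defining $F_{jt}$ first exceeds $AH\lambda^j$. The overshoot is at most $\lambda^j$.

Samples contribute at most $2H\lambda^j$ to $F_{jt}$ in total. After the stopping time, their conditional expected contribution is $\varepsilon$ times that of all EVs. The latter is thus at most $2H\lambda^j/\varepsilon$. By Markov's inequality,

$$\mathbb E(F_{jt}-AH\lambda^j)^+\le\frac{3H\lambda^j}{\varepsilon}\Pr[F_{jt}>AH\lambda^j]\le\varepsilon\mathbb E[F_{jt}].\tag{3}$$

*Comparison with $\Phi$.* A qualifying ticket of EV $i$ in lane $j$ contributes at least $f_{ij}/m$ to $\Phi$. If a ticket in slot $t$ has $f_{ij}>0$ and does not qualify, then $\lambda^{j-1}\le Y_t$. The sum of $\lambda^j$ over lanes satisfying this inequality is at most $2\lambda Y_t$. Therefore

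$$F-F^s\le m\Phi+2AH\lambda\sum_tY_t+\sum_{j,t}(F_{jt}-AH\lambda^j)^+.$$

Lemma 1 and (3) give $(1-2\varepsilon)\mathbb E[F]\le(m+2A\lambda/\eta)\mathbb E[\Phi]$. Combine this with (2). □

**Theorem 3.** *Fix $\gamma>0$. For $w\le(\ln M)^{1-\gamma}$ and every $H$, Algorithm 1 has competitive ratio at most*

$$(1+o(1))\frac{\ln M}{\ln\ln M-\ln w}\qquad(M\to\infty).$$

*Proof.* Combine Lemma 1 with Lemma 2 or Lemma 3. We have $\ln\lambda=(1-o(1))\ln(n/w)$, so the first term in either bound is $(1+o(1))n/\ln(n/w)$. The second term is at most $6\lambda/(\varepsilon^2\eta)=6n/(\ln n)^2$, which is of lower order. Finally, $\varepsilon\to0$. □

## 5 Matching Lower Bound

We first show that truthfulness forces commitments (Lemma 4). We then construct a random instance with a large optimum (Lemma 5) on which such commitments are costly (Lemma 6).

Throughout this section $w_i=1$. Every admissible curve $v$ comes from a bid: take a common rate with $qs_i$ at least the largest value used, and put

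$$d_i=a_i,\qquad b_i=qs_i-v(a_i),\qquad g_i(k)=v(a_i)-v(a_i+k).$$

We therefore identify bids with curves.

### 5.1 Truthfulness Forces Commitments

Fix an EV that arrives by slot $\tau$, and two lists of other bids that agree on all arrivals through $\tau$. Let $x_t(y)$ and $x'_t(y)$ be its probabilities of being served in slot $t$ under the two lists when it reports $y$. Let $e_t$ be the indicator vector of slot $t$.

**Lemma 4.** *Let the mechanism be online and truthful in expectation. Let $t>\tau$ and $\delta>0$. Suppose that $v$, $v^*$, $v-\delta e_t$, and $v^*-\delta e_t$ are admissible and have the same support. If $v$ and $v^*$ agree after $\tau$, then*

$$x'_t(v)\ge x_t(v-\delta e_t)-x_t(v^*).$$

*Proof.* Let $\Psi(y)$ and $\Psi'(y)$ be the expected utilities of an honest EV with curve $y$ under the two lists. Truthfulness gives

$$\Psi(\tilde y)\ge\Psi(y)+x(y)\cdot(\tilde y-y),\tag{4}$$

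and likewise for $\Psi'$. Thus $\Psi$ is convex along any segment of admissible curves, and its increment is the line integral of $x$.

The segment from $v$ to $v^*$ is admissible. It changes only coordinates up to $\tau$, where $x$ and $x'$ coincide because the mechanism is online. Hence $\Psi-\Psi'$ has the same value at $v$ and $v^*$. The same holds at $v-\delta e_t$ and $v^*-\delta e_t$.

Writing $\Delta\Psi(y)=\Psi(y)-\Psi(y-\delta e_t)$, we obtain

$$\Delta\Psi'(v)=\Delta\Psi(v)-\Delta\Psi(v^*)+\Delta\Psi'(v^*).$$

By (4), $0\le\delta x_t(y-\delta e_t)\le\Delta\Psi(y)\le\delta x_t(y)$, and likewise for $\Psi'$. Substituting these bounds proves the claim. □

In words, any service probability beyond that given to $v^*$ must be honored in every future. We will make many types of EV share a single $v^*$, whose service probabilities sum to at most 1.

### 5.2 The Random Instance

Fix an integer $\kappa\ge11$ and put $G=\kappa^3$. For a positive multiple $J$ of $G$, set

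$$K=\kappa^2\lceil J^{1/G}\rceil,\qquad T_0=(2K)^J,\qquad W=H2^J.$$

Note that $K^G\ge J$. All positive values below lie in $[K^{-J},1]$. After scaling, the construction is therefore admissible whenever $M\ge T_0$.

**Cells:** Form a $2K$-ary tree of intervals on $[1,T_0]$. A level-$j$ *cell* has $(2K)^j$ slots, so slots have level 0 and the root has level $J$. Let $B_j(a)$ be the level-$j$ cell containing slot $a$.

Each cell other than the root tosses an independent coin with success probability $1/K$. The root is *active*. Any other cell is active if its parent is active and its coin succeeds. The expected number of active slots is $2^J$.

**Arrivals:** For $r=1,\dots,G$, let $\mathcal J_r=\{r,r+G,\dots,r+J-G\}$. Associate with every slot $a$ and every $r$ a group of

$$N_r=\frac{H}{\kappa^2}\sum_{j\in\mathcal J_r}K^j$$

potential EVs. They arrive in slot $a$ if and only if $a$ is active. Each independently receives *type* $j\in\mathcal J_r$ with probability $HK^j/(\kappa^2N_r)$.

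**Curves:** Consider a potential EV $i$ in group $(a,r)$. Define disjoint, consecutive ranges of slots by

$$S_{ir}=B_r(a)\cap[a,T_0],\qquad S_{ij}=B_j(a)\cap(\tau_{ij},T_0]\quad(j\in\mathcal J_r,\ j>G),$$

where $\tau_{ij}$ is the last slot of $B_{j-G}(a)$.

Let $Q$ be $T_0$ times the number of potential EVs, and let $\delta=K^{-J}/(\kappa QT_0)$. Draw independent uniform $\xi_{it}\in\{1,\dots,Q\}$. Define

$$v_i^*(t)=K^{-j}+\delta\bigl(Q(T_0-t)+\xi_{it}\bigr)\qquad(t\in S_{ij}),$$

and let $v_i^*$ be zero after the last range. On $S_{ij}$, this curve lies between $K^{-j}$ and $(1+1/\kappa)K^{-j}$.

If $i$ has type $r$, its curve $v_i$ is $v_i^*$. If it has type $j>G$, then $v_i$ equals $2K^{-j}$ on $[a,\tau_{ij}]$ and equals $v_i^*$ afterwards. For an EV of type $j$, both $v_i$ and $v_i^*$ are admissible, and they remain so when a coordinate in $S_{ij}$ is lowered by $\delta$.

This is a finite probability space, and it does not depend on the mechanism.

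### 5.3 Offline and Online Savings

**Lemma 5.** $\mathbb E[OPT]\ge(1-3/\kappa)JW/\kappa^2$.

*Proof.* Fix $j\in\{1,\dots,J\}$ and condition on a given level-$(j-1)$ cell being active. Its number $Z$ of active slots is generation $j-1$ of a branching process with offspring mean 2 and variance at most 2. Thus $\mathbb E[Z]=2^{j-1}$ and $\operatorname{Var}Z\le4^{j-1}$.

Let $X$ count the type-$j$ EVs arriving in this cell. Given $Z$, its mean is $ZHK^j/\kappa^2$, and its variance is at most that mean. Hence

$$\mu:=\mathbb E[X]=2^{j-1}HK^j/\kappa^2\ge1,\qquad \mathbb E[X^2]\le2\mu^2+\mu\le3\mu^2.$$

If the next $K/\kappa$ siblings of the cell exist and are all inactive, serve these EVs there. The siblings have total capacity $\kappa\mu$, and each EV served is worth at least $K^{-j}$. The expected excess over this capacity is

$$\mathbb E(X-\kappa\mu)^+\le\frac{\mathbb E[X^2]}{4\kappa\mu}\le\frac{\mu}{\kappa}.$$

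The siblings exist for a fraction $1-1/(2\kappa)$ of the cells. They are all inactive with probability at least $1-1/\kappa$, independently of $X$.

No slot is reserved twice. Within one level, each reserved run of inactive cells directly follows its own active cell. Across levels, inactive children of active cells are disjoint.

There are $2^{J-j+1}$ active level-$(j-1)$ cells in expectation. Type $j$ therefore contributes at least $(1-3/\kappa)2^{J-j+1}\mu K^{-j}=(1-3/\kappa)W/\kappa^2$. Sum over $j$. □

**Lemma 6.** *Every online mechanism that is truthful in expectation has*

$$\mathbb E[ALG]\le(1+1/\kappa)(\kappa+6)W.$$

*Proof.* We distinguish whether an EV $i$ of type $j$ is served before, after, or within $S_{ij}$.

*Before.* This requires $j>G$, and the service occurs in an active level-$(j-G)$ cell. These cells have expected total length $2^JK^{j-G}$. Each service is worth $2K^{-j}$, so type $j$ contributes at most $2W/K^G$.

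*After.* The expected number of type-$j$ EVs is $WK^j/\kappa^2$. Each is now worth at most $2K^{-j-G}$, so type $j$ again contributes at most $2W/K^G$.

Since $K^G\ge J$, these two cases contribute at most $4W$ in total.

*Within.* Let $E_{ij}$ be the indicator that $i$ arrives and has type $j$. Let $x_{it}(y)$ be the probability that $i$ is served at $t$ when it reports $y$ and all other bids are as drawn. The contribution of this case is at most $(1+1/\kappa)\Sigma$, where

$$\Sigma=\mathbb E\sum_{i,j}\sum_{t\in S_{ij}}E_{ij}K^{-j}x_{it}(v_i).$$

Let $\mathcal F_\tau$ record the coins of all cells that start by slot $\tau$, together with the types and perturbations of all potential EVs in slots up to $\tau$. It determines all bids arriving by $\tau$.

For $j>G$ and $E_{ij}=1$, let $c_{it}$ be the minimum of $x_{it}(v_i)$ over all outcomes with the same $\mathcal F_{\tau_{ij}}$. For $j\le G$, put $c_{it}=0$. In both cases $c_{it}\le x_{it}(v_i)$. We claim that

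$$\mathbb E[E_{ij}x_{it}(v_i)]\le\mathbb E\bigl[E_{ij}\bigl(c_{it}+x_{it}(v_i^*)\bigr)\bigr]+1/Q\qquad(t\in S_{ij}).\tag{5}$$

For $j\le G$ this is immediate, because $v_i=v_i^*$. For $j>G$, Lemma 4 gives $x_{it}(v_i-\delta e_t)\le c_{it}+x_{it}(v_i^*)$. Subtracting $\delta e_t$ shifts $\xi_{it}$ by one, which changes its distribution by $1/Q$ in total variation. This proves (5).

We now bound the contribution to $\Sigma$ of each of the three terms in (5).

The terms $1/Q$ contribute at most $1\le W$, by the choice of $Q$.

The quantity $x_{it}(v_i^*)$ does not depend on the type of $i$, and its sum over $t$ is at most 1. Also, $K^{-j}$ times the probability of type $j$ equals $H/(\kappa^2N_r)$ for every $j\in\mathcal J_r$. Each arriving group thus contributes at most $H/\kappa^2$. There are $G2^J$ arriving groups in expectation, so these terms contribute at most $GW/\kappa^2=\kappa W$.

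It remains to bound the commitments $c_{it}$. Let $j>G$, $E_{ij}=1$, and $t\in S_{ij}$. A cell that contains $t$ and starts by $\tau_{ij}$ contains both $\tau_{ij}$ and $\tau_{ij}+1$. It therefore contains $B_{j-G}(a_i)$ and is active. At most $j$ other cells contain $t$, and their coins are independent of $\mathcal F_{\tau_{ij}}$. Hence

$$\Pr[t\text{ is active}\mid\mathcal F_{\tau_{ij}}]\ge K^{-j}.$$

Since $E_{ij}c_{it}$ is determined by $\mathcal F_{\tau_{ij}}$,

$$\mathbb E[E_{ij}K^{-j}c_{it}]\le\mathbb E[E_{ij}\mathbf 1_{\{t\text{ active}\}}c_{it}]\le\mathbb E[E_{ij}\mathbf 1_{\{t\text{ active}\}}x_{it}(v_i)].$$

Summed over $i,j,t$, the right side is at most the expected number of EVs served in active slots. That number is at most $H2^J=W$.

Thus $\Sigma\le(\kappa+2)W$. Adding the first two cases proves the lemma. □

**Theorem 4.** *For every $H\ge1$ and $w\ge1$, every online mechanism that is truthful in expectation has competitive ratio at least*

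$$(1-o(1))\frac{\ln M}{\ln\ln M}\qquad(M\to\infty),$$

*where the $o(1)$ term depends only on $M$.*

*Proof.* By Lemmas 5 and 6, whenever $T_0\le M$ the ratio is at least

$$\frac{(1-3/\kappa)J}{\kappa^2(1+1/\kappa)(\kappa+6)}\ge\left(1-\frac{10}{\kappa}\right)\frac JG.$$

For fixed $\kappa$ and $J\to\infty$, we have $\ln T_0=J\ln(2K)=(1+o(1))(J/G)\ln J$. Choose the largest multiple $J$ of $G$ with $T_0\le M$. Then $J/G=(1+o(1))\ln M/\ln\ln M$. Since $\kappa$ can be arbitrarily large, the theorem follows. □

The proof assumes neither individual rationality nor any limit on payments or computation. It applies even if the mechanism knows the distribution of the instance. Theorems 1–4 together give the main result.

**Corollary 1.** *With observed arrivals and $w=(\ln M)^{o(1)}$, the optimal competitive ratio for saving maximization is*

$$(1+o(1))\frac{\ln M}{\ln\ln M},\qquad M=\min\{T,\theta\},$$

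*uniformly in $H$. This holds both for universally truthful mechanisms and for mechanisms that are truthful in expectation.*

## 6 Related Work

Zhou *et al.* [2] design primal-dual auctions for cloud jobs with soft deadlines. Wang *et al.* [1] treat V2G procurement, and we take the bid format and objective from them. Sun *et al.* [3] and Bostandoost *et al.* [4] study competitive EV charging with commitment on arrival. These works allow long sessions, which our upper bound does not cover.

For hard deadlines, the closest works are those of Hajiaghayi *et al.* [6], Lavi and Nisan [7], and Cole *et al.* [8]. Azar *et al.* [9] obtain truthful constant ratios under a slackness assumption. Chawla *et al.* [10] compete with a family of mechanisms instead of the offline optimum. In the different setting where supply arrives online, Babaioff *et al.* [11] prove superconstant lower bounds for truthful mechanisms. Feldman *et al.* [12] show in such a setting that private preferences can force deterministic mechanisms to fix payments promptly. Lemma 4 is related in spirit to this result and to [7], and it applies to lotteries.

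Several of our tools are borrowed. Letting each bidder compete for just one item appears in [8]. Random choice of a scale goes back to Awerbuch *et al.* [13], and learning from a discarded sample to Goldberg *et al.* [14]. Lemma 2 uses the covering argument behind the Hardy–Littlewood maximal inequality. Inequality (4) is the standard convexity property of truthful mechanisms [15]. Our random tree resembles the interval scheduling lower bound of Im and Wang [16].

Our work adds two ideas. First, the lower bound mixes the bidders for all levels of the tree at its leaves and gives their curves a common tail. A mechanism can then separate them only by committing future slots. Second, the upper bound lets one random offer serve many neighboring scales, which yields the matching factor $\ln\ln M$.

## 7 Conclusion and Future Work

For short sessions and observed arrivals, the best truthful auction with private soft deadlines has competitive ratio $(1+o(1))\ln M/\ln\ln M$ for savings. Postponing decisions removes any need for a bound on the range of savings. It does not give a constant ratio, however many ports are available.

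These guarantees are asymptotic, and we make no claim about performance on short horizons. Our upper bound does not cover long sessions or strategically delayed arrivals. Our lower bound uses penalties with many steps, so it does not apply to hard deadlines or linear penalties. A natural next step is to identify the penalty families that permit a constant ratio.
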